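\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[numbers]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\title{The Power of Depth on the Unit Ball, with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

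\begin{document}
\maketitle

\begin{abstract}
We construct a distribution on the unit ball of $\R^d$ and an $\Ocal(1)$-Lipschitz function which a $3$-layer ReLU network of width $\Ocal(d)$ computes exactly on the support, while $2$-layer networks of width $2^d$ approximate it hardly better than the zero function does. The $2$-layer networks may have arbitrary weights and arbitrary measurable activations. Earlier separations either bounded the weights, or needed the product of the Lipschitz constant and the radius to be at least of order $\sqrt d$. We also determine the largest possible separation: for $L$-Lipschitz targets that $3$-layer networks approximate with width $dL$, two layers may need width $(cL)^{d-1}$, and $(CL)^{d-1}$ ridge functions suffice for every bounded $L$-Lipschitz target.
\end{abstract}

\section{Introduction and Main Result}

How much width can a neural network save by using one more layer? Eldan and Shamir \cite{ES} showed that the saving can be exponential. They found a $3$-layer network on $\R^d$, of width $\Ocal(d^{19/4})$, which no $2$-layer network of width $ce^{cd}$ approximates beyond a certain constant accuracy. Their lower bound holds for all values of the weights. However, their input distribution is heavy-tailed, and the Lipschitz constant of their target grows polynomially with $d$.

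This leaves open whether the difficulty comes from the dimension or from fast oscillations over a large domain. Safran, Eldan and Shamir \cite{SES} therefore asked for a superpolynomial separation in which the Lipschitz constant, the radius of the domain and the accuracy are all constants. Such a separation is known when the weights of the $2$-layer network are bounded \cite{SRV}. For unrestricted weights and $1$-Lipschitz targets, the smallest radius we know of is $\Ocal(\sqrt d)$ for ReLU networks and $\Ocal(d)$ for general activations \cite{ZR}, and a constant radius is posed as a goal in \cite{Saf}. In this paper we obtain a constant radius, for all weights and all activations.

A \emph{$2$-layer} (respectively \emph{$3$-layer}) network of width $N$ has one hidden layer (respectively two) of at most $N$ neurons, followed by an affine output. Our lower bounds apply to a class that contains all $2$-layer networks. A \emph{ridge sum of width $N\ge1$} is a function
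\begin{equation}\label{eq:ridge}
f(\bx)=\sum_{j=1}^N f_j(\inner{\bw_j,\bx}),
\end{equation}
where the $\bw_j$ are unit vectors and the $f_j:\R\to\R$ are arbitrary measurable functions. Our $3$-layer networks use the ReLU, or any activation $\sigma$ with the universality property used in \cite{ES}. As noted there, it holds for the ReLU, the threshold and sigmoidal functions.

\begin{assumption}\label{as}
There is $c_\sigma\ge1$ such that every $\Lambda$-Lipschitz function on $\R$ that is constant outside $[-R,R]$ is, for every $\delta>0$, uniformly within $\delta$ of a $2$-layer $\sigma$-network of width at most $c_\sigma R\Lambda/\delta$.
\end{assumption}

Let $B$ denote the Euclidean unit ball in $\R^d$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and $L\ge128$ there are an absolutely continuous probability measure $\mu$ on $B$ and an $L$-Lipschitz function $g:\R^d\to[-1,1]$ such that:
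\begin{enumerate}
\item On the support of $\mu$, the function $g$ equals a $3$-layer ReLU network of width at most $3d\sqrt L$. If $\sigma$ satisfies Assumption \ref{as} and $\delta\in(0,1)$, then on this support $g$ is uniformly within $\delta$ of a $3$-layer $\sigma$-network of width at most $12c_\sigma d^3\sqrt L/\delta$.
\item Every ridge sum $f$ of width at most $2^{-18d}L^{d/2-1}$ satisfies
\[
\E_{\bx\sim\mu}\,(f(\bx)-g(\bx))^2\ \ge\ 1-2^{-d}.
\]
\end{enumerate}
\end{theorem}

For example, the constant $L=2^{40}$ gives a width lower bound of $2^d$ for all $d\ge40$. Dividing $g$ by $L$ gives a $1$-Lipschitz target that is hard at constant accuracy. We have not tried to optimize the constants. Note that the zero function has error at most $1$.

If the $3$-layer network may err on a set of exponentially small probability, we obtain the optimal exponent.

\begin{theorem}\label{thm:sharp}
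For every $d\ge2$ and $L\ge128$ there are an absolutely continuous probability measure $\mu$ on $B$ and an $L$-Lipschitz function $g:\R^d\to[-1,1]$ such that:
\begin{enumerate}
\item Outside a set of $\mu$-measure at most $4^{-d}$, the function $g$ equals a $[-1,1]$-valued $3$-layer ReLU network of width at most $dL$.
\item Every ridge sum $f$ of width at most $2^{-20d}L^{d-1}$ satisfies $\E_\mu(f-g)^2\ge1-2^{-d}$.
\end{enumerate}
Conversely, for $\delta\in(0,1)$, every $L$-Lipschitz function $\R^d\to[-1,1]$ is uniformly within $\delta$ on $B$ of a ridge sum of width at most $(CL/\delta)^{d-1}$, where $C$ is a universal constant.
\end{theorem}

Thus, up to a universal constant factor in $L$, functions that are easy for three layers are as hard for ridge sums as any Lipschitz function.

In both theorems, as in \cite{SRV}, the target is Lipschitz everywhere, but the $3$-layer network may be steeper where it differs from the target. A superpolynomial separation survives if the network itself must be $\Ocal(1)$-Lipschitz on the whole ball. We are not aware of an earlier result of this kind, even for bounded weights.

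\begin{theorem}\label{thm:global}
There are universal constants $c,C>0$ such that for every $d\ge C$ there are an absolutely continuous probability measure $\mu$ on $B$ and a $3$-layer ReLU network $g$ of width at most $d^C$, which is $C$-Lipschitz on all of $B$, such that every ridge sum $f$ of width at most $\exp(d^{1/3})$ satisfies $\E_\mu(f-g)^2\ge c$.
\end{theorem}

\begin{remark}[Comparison with \cite{ES}]
By the triangle inequality, the $\sigma$-network in Thm.~\ref{thm:main} with $\delta=1/4$ is itself hard to approximate. So the main theorem of \cite{ES} holds with bounded support, with width $\Ocal(d^3)$ in place of $\Ocal(d^{19/4})$, and with no growth condition on $\sigma$. Taking $L=d$ raises the lower bound to $d^{\Omega(d)}$, with a $3$-layer width of $\Ocal(d^{7/2})$.
\end{remark}

\begin{remark}[What remains open]
We do not know whether the exponent $d-1$ can be attained with exact agreement on the support, or whether the bound in Thm.~\ref{thm:global} can be raised to $e^{\Omega(d)}$.
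\end{remark}

\subsection*{Related Work}

The Fourier method of \cite{ES} was extended to product distributions by Venturi et al.\ \cite{VJOB}. It allows arbitrary weights, but needs a density whose square root is band-limited, which rules out bounded support. Daniely \cite{Dan} obtained a separation on a product of spheres, and Bortolotto, Ganacim and Oliveira \cite{BGO} obtained one under the Gaussian measure. Both bound the weights and use rapidly oscillating targets.

At constant Lipschitz constant and accuracy, several natural candidates turn out to be easy for two layers. These include radial functions on the unit ball \cite{SES} and all targets under the uniform distribution on $[-1,1]^d$ \cite{HSSV}. Safran, Reichman and Valiant \cite{SRV} obtained an exponential separation by placing a hard Boolean function on exponentially many well-separated clusters in the unit ball. We borrow this idea. Their lower bound is a reduction to threshold circuits \cite{HMPST}, and it requires exponentially bounded weights.

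Bounded support and unrestricted weights were first combined by Safran \cite{Saf}, as part of a hierarchy for ReLU networks of all depths, at a radius exponential in $d$. The closest work to ours is by Zhu and Ren \cite{ZR}. For globally $1$-Lipschitz $3$-layer networks, they prove $e^{\Omega(d)}$ lower bounds against ReLU networks at radius $18\sqrt d$, and against sums of square-integrable ridge functions at radius $\Ocal(d)$. They also report research notes that treat ridge sums on a ball of radius $\Ocal(d^3)$ and under the Gaussian measure. Their distributions are product measures, for which they show that a radius of order $\sqrt d$ is necessary. Our distributions are not products. Like their argument for ridge sums, ours deals with cancellations by counting dimensions, although the count is different.

In approximation theory, Maiorov \cite{Mai} showed that $N$ ridge functions approximate Sobolev classes of order $r$ at the rate $N^{-r/(d-1)}$, and radial classes were studied in \cite{KLM}. The constants in these results depend on $d$. The exponent in Thm.~\ref{thm:sharp} is thus the classical one, and what is new is a dimension-free base, attained by a target that is easy for three layers. The converse part of that theorem is a standard consequence of Jackson's theorem on the ball \cite{NS}; we include a proof for completeness.

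\section{Proof Sketch}

Large weights allow huge neurons to cancel each other, so it is not enough to show that each neuron correlates weakly with the target. We need a bound in terms of the norm of the whole sum. In \cite{ES}, such a bound follows from the fact that the Fourier transform of a ridge sum, after multiplication by a band-limited window, lives on $N$ tubes.

We find a substitute for the tubes on the ball. Let $V\subset L_2(B)$ be spanned by all ridge functions in $N$ given directions, and weight each frequency $\xi$ by the squared norm of the projection of $e^{i\inner{\xi,\bx}}$ onto $V$. Plane waves with $\norm\xi\le R$ are close to polynomials of degree $\Ocal(R)$, and $V$ projects onto only $\Ocal(NR)$ dimensions of these polynomials. Hence these frequencies have total weight $\Ocal(NR)$, as they would for a union of tubes. Since translates of a ridge sum $f$ use the same directions, averaging over translations turns this count into two estimates:
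\begin{itemize}
\item $f$ correlates weakly, relative to its $L_2(B)$ norm, with any function whose Fourier transform is uniformly small and decays.
\item $f$ cannot concentrate its $L_2(B)$ norm on the ball $rB$ unless $N\ge c^dr^{1-d}$.
\end{itemize}

The target takes values $\pm1$ on small cubes in a grid with $q$ cells per side. Its sign is a product of Rudin--Shapiro signs, one for each coordinate. This makes its Fourier transform small, and a product of signs is a parity, which three layers compute easily. We keep only the cubes in one coset of a well-separated lattice. This removes a factor of $\sqrt d$ from the Lipschitz constant, at the cost of a factor $C^d$ in the Fourier bound, which a large constant $q$ absorbs.

To apply the first estimate we need to control $f$ on all of $B$, including the gaps between the cubes, where the $3$-layer network is steep. We therefore place the cubes near the origin, and put a little mass on an outer shell where both the target and the network vanish. A good approximation has controlled norm on the shell, and the second estimate extends this control to the whole ball.

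\section{Preliminaries}

We assume $d\ge2$ throughout. We write $|A|$ for the volume of a set (or its cardinality, if it is finite), $U_A$ for the uniform distribution on $A$, and $\norm f_A^2=|A|^{-1}\int_Af^2$. For a probability measure $\mu$ we let $\norm f_\mu^2=\E_\mu f^2$. The spaces $L_2(B)$ and $L_2(\R^d)$ use unnormalized Lebesgue measure. Comparison with an inscribed cube and with a Gaussian integral gives
\begin{equation}\label{eq:vol}
(2/\sqrt d)^d\le|B|\le(2\pi e/d)^{d/2}.
\end{equation}

\textbf{Fourier Transform.} We let $e_\xi(\bx)=e^{i\inner{\xi,\bx}}$ and $\hat h(\xi)=\int h\,e_{-\xi}$, so that $\int|\hat h|^2=(2\pi)^d\int|h|^2$. We write $\sinc t=\sin(t)/t$.

\textbf{Ridge Sums.} By merging terms, we always assume that no two directions in Eq.~(\ref{eq:ridge}) are parallel. The following lemma lets us dispense with growth conditions. It is proved in Appendix \ref{app:reg}.

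\begin{lemma}\label{lem:reg}
If a ridge sum $f$ is square integrable on $\{\frac14\le\norm\bx\le1\}$, then every $f_j$ is square integrable on $[-\frac34,\frac34]$. In particular, $f\in L_2(B)$.
\end{lemma}

\textbf{Rudin--Shapiro Signs.} For every power of two $q$ there are signs $\epsilon_0,\ldots,\epsilon_{q-1}\in\{-1,1\}$ such that
\begin{equation}\label{eq:rs}
\Big|\sum_{j=0}^{q-1}\epsilon_je^{ij\theta}\Big|\le\sqrt{2q}\qquad\text{for all }\theta\in\R
\end{equation}
(see \cite{Rud}). They are the coefficients of $P_{\log_2q}$, where $P_0=Q_0=1$, $P_{l+1}=P_l+z^{2^l}Q_l$ and $Q_{l+1}=P_l-z^{2^l}Q_l$. The bound holds because $|P_l|^2+|Q_l|^2=2^{l+1}$ when $|z|=1$.

\section{Proof of Thm.~\ref{thm:main}}

\subsection{Constructions}\label{sec:constr}

Fix a power of two $q\ge8$ and a radius $\kappa\in(0,\frac14]$. We first select the grid cells to be used.

\begin{lemma}\label{lem:code}
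There is a nonempty set $Z\subset\{0,\ldots,q-1\}^d$ whose points have pairwise distances larger than $\sqrt d$, such that for all $J\subset\{1,\ldots,d\}$ and $\theta\in\R^d$,
\[
\Big|\frac1{|Z|}\sum_{\bz\in Z}e^{i\inner{\theta,\bz}}\prod_{j\in J}\epsilon_{z_j}\Big|\le9^d(2/q)^{|J|/2}.
\]
\end{lemma}

\begin{proof}
An integer vector with $\norm\bz\le\sqrt d$ has $\norm\bz_1\le d$, so there are at most $2^d\sum_{\bz\in\Z^d}2^{-\norm\bz_1}=6^d$ such vectors. Take a prime $p$ with $6^d<p\le2\cdot6^d\le9^d$. For a uniformly random $\ba\in\F_p^d$, each nonzero such vector satisfies $\inner{\ba,\bz}\equiv0\pmod p$ with probability $1/p$. So we can fix $\ba$ for which none does. Let $Z$ be the largest of the $p$ sets $\{\bz\in\{0,\ldots,q-1\}^d:\inner{\ba,\bz}\equiv b\}$. It has the required distances, and $|Z|\ge(q/9)^d$.

On the grid, the indicator of $Z$ equals $\frac1p\sum_{t=0}^{p-1}e^{2\pi it(\inner{\ba,\bz}-b)/p}$. Hence the sum over $Z$ is an average of sums over the entire grid, with shifted $\theta$ and unimodular coefficients. Each of these factors over the coordinates, and by Eq.~(\ref{eq:rs}) has modulus at most $(2q)^{|J|/2}q^{d-|J|}$. Dividing by $|Z|$ gives the bound.
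\end{proof}

Let $\tau=\kappa/(q\sqrt d)$. Divide the cube $[-q\tau,q\tau]^d\subset\kappa B$ into $q^d$ cells of side $2\tau$, indexed in the natural way by $\bz\in\{0,\ldots,q-1\}^d$. Let $C_\bz$ be the closed cube of side $\tau$ concentric with cell $\bz$. Define
\[
S=\bigcup_{\bz\in Z}C_\bz,\qquad\quad \tilde g(\bx)=\prod_{j=1}^d\epsilon_{z_j}\quad\text{for }\bx\in C_\bz.
\]
The cubes in $S$ have diameter $\tau\sqrt d$, and their centers are more than $2\tau\sqrt d$ apart. Therefore
\begin{equation}\label{eq:sep}
\dist(C_\bz,C_{\bz'})\ge\tau\sqrt d=\kappa/q\qquad\text{for distinct }\bz,\bz'\in Z.
\end{equation}

\subsection{Key Lemmas}

In this subsection $f\in L_2(B)$ is a ridge sum of width $N$. Let $V$ be the closed complex subspace of $L_2(B)$ spanned by all square-integrable functions of the form $\phi(\inner{\bw_j,\bx})$, $j=1,\ldots,N$. Writing $P_V$ for the orthogonal projection onto $V$, define a measure on $\R^d$ by
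\[
d\m(\xi)=(2\pi)^{-d}\,\norm{P_Ve_\xi}_{L_2(B)}^2\,d\xi.
\]
This measure takes the place of the tubes of \cite{ES}. To bound it, we use the classical fact that polynomial projections on the ball preserve ridge functions \cite{LS,Pet}, whose short proof we include.

\begin{lemma}\label{lem:tubes}
For every $R\ge1$ we have $\m(RB)\le6NR$.
\end{lemma}

\begin{proof}
Let $n=\lceil4R\rceil\le5R$, and let $\Pcal\subset L_2(B)$ be the space of polynomials of degree less than $n$. Let $W\subset\Pcal$ be spanned by the functions $\inner{\bw_j,\bx}^l$ with $j\le N$ and $0\le l<n$. Then $\dim W\le5NR$.

Let $T_j$ be the conditional expectation given $\inner{\bw_j,\bx}$, under $U_B$. In coordinates where $\bw_j$ is the first basis vector, $T_j$ maps the monomial $x_1^a(x_2,\ldots,x_d)^\gamma$ to a multiple of $x_1^a(1-x_1^2)^{|\gamma|/2}$, and the multiple is zero when $|\gamma|$ is odd. So $T_j$ preserves $\Pcal$, and being self-adjoint it commutes with $P_\Pcal$. If $T_jv=v$, then $P_\Pcal v=T_jP_\Pcal v\in W$. It follows that $V\subset W\oplus\Pcal^\perp$, and therefore
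\[
\norm{P_Ve_\xi}^2\le\norm{P_We_\xi}^2+\dist(e_\xi,\Pcal)^2.
\]
Plancherel's theorem, applied to an orthonormal basis of $W$ extended by zero outside $B$, gives $(2\pi)^{-d}\int\norm{P_We_\xi}^2d\xi=\dim W$. For $\norm\xi\le R$, Taylor's formula gives
\[
\dist(e_\xi,\Pcal)^2\le|B|(R^n/n!)^2\le|B|(e/4)^{8R}\le|B|e^{-3R}.
\]
By Eq.~(\ref{eq:vol}), the second term thus contributes at most $(2\pi)^{-d}|B|^2R^de^{-3R}\le(eR/d)^de^{-3R}\le e^{-2R}$ to $\m(RB)$. The total is at most $5NR+1\le6NR$.
\end{proof}

The next lemma bounds correlations with $f$ in terms of $\m$.

\begin{lemma}\label{lem:corr}
Let $h\in L_2(\R^d)$ be real and vanish outside $\frac14B$. For every $t\in[4,8]$,
\[
\Big(\int fh\Big)^2\le t^d\,\norm f_B^2\int|\hat h(t\xi)|^2\,d\m(\xi).
\]
\end{lemma}

\begin{proof}
For $\bx\in B$ put $f_\by(\bx)=f(\by+\bx/t)$ and $h_\by(\bx)=h(\by+\bx/t)$. Then $h_\by=0$ unless $\by\in\frac12B$. For such $\by$ we have $\norm{\by+\bx/t}\le\frac34$, so $f_\by\in V$ by Lemma \ref{lem:reg}. By Fubini's theorem,
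\begin{equation}\label{eq:avg}
|B|\int fh=\int_{\frac12B}\inner{f_\by,h_\by}_{L_2(B)}\,d\by=\int_{\frac12B}\inner{f_\by,P_Vh_\by}_{L_2(B)}\,d\by,
\end{equation}
and also $\int_{\frac12B}\norm{f_\by}_{L_2(B)}^2d\by\le|B|^2\norm f_B^2$.

Let $(\phi_l)$ be an orthonormal basis of $V$. The Fourier transform of $\by\mapsto\inner{h_\by,\phi_l}_{L_2(B)}$ at $\eta$ is $\hat h(\eta)\inner{e_{\eta/t},\phi_l}_{L_2(B)}$. Applying Plancherel's theorem and summing over $l$,
\[
\int\norm{P_Vh_\by}^2d\by=(2\pi)^{-d}\int|\hat h(\eta)|^2\norm{P_Ve_{\eta/t}}^2d\eta=t^d\int|\hat h(t\xi)|^2d\m(\xi).
\]
The lemma follows by applying the Cauchy--Schwarz inequality in Eq.~(\ref{eq:avg}).
\end{proof}

We now derive the two estimates described in the proof sketch.

\begin{lemma}\label{lem:flat}
Let $h$ be as in Lemma \ref{lem:corr}, and suppose that $|\hat h(\xi)|\le\beta\prod_{j=1}^d|\sinc(s\xi_j/2)|$ for all $\xi$, where $0<s\le\frac12$. Then
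\[
\Big(\int fh\Big)^2\le6\cdot4^d\,N\beta^2\,\frac{\sqrt d}{s}\,\norm f_B^2.
\]
\end{lemma}

\begin{proof}
Let $R=\sqrt d/(2s)\ge1$. Considering the largest coordinate of $\xi$, we get $|\hat h(4\xi)|\le\beta\min\{1,R/\norm\xi\}$. By Lemma \ref{lem:tubes},
\[
\int\min\{1,R^2/\norm\xi^2\}\,d\m(\xi)=\int_0^1\m(Ru^{-1/2}B)\,du\le12NR.
\]
Now apply Lemma \ref{lem:corr} with $t=4$.
\end{proof}

\begin{lemma}\label{lem:spread}
For every $0<r\le\frac14$ we have $\int_{rB}f^2\le2^{10d}Nr^{d-1}\int_Bf^2$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:corr} to $h=f\mathbf 1_{rB}$. Its Fourier transform may live at arbitrarily high frequencies, which we handle by averaging over $t$.

Let $\gamma$ be the density of the Gaussian distribution $\mathcal N(0,\frac d{r^2}I)$, and let $D=3d/r$. Markov's inequality applied to $\exp(r^2\norm\eta^2/(4d))$ shows that $\gamma$ has mass at most $2^{d/2}e^{-9d/4}\le e^{-3d/2}$ outside $DB$. So for $\bx\in rB$,
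\[
\chi(\bx):=\int_{DB}e^{i\inner{\eta,\bx}}\gamma(\eta)\,d\eta\ \ge\ e^{-d/2}-e^{-3d/2}\ \ge\ e^{-d}.
\]
Write $h=\chi h_1$, with $h_1$ vanishing outside $rB$. Then $\int|\hat h_1|^2\le(2\pi)^de^{2d}\int h^2$. Moreover $\hat h(\xi)=\int_{DB}\hat h_1(\xi-\eta)\gamma(\eta)d\eta$, so by Cauchy--Schwarz,
\[
|\hat h(\xi)|^2\le\gamma(0)\int_{\norm{\eta-\xi}\le D}|\hat h_1(\eta)|^2d\eta.
\]
Averaging Lemma \ref{lem:corr} over a uniformly random $t\in[4,8]$ gives
\begin{equation}\label{eq:M}
\Big(\int h^2\Big)^2\le8^d\gamma(0)\norm f_B^2\int|\hat h_1(\eta)|^2M(\eta)\,d\eta,\qquad M(\eta):=\int\Pr_t\big(\norm{t\xi-\eta}\le D\big)\,d\m(\xi).
\end{equation}

We claim that $M(\eta)\le12ND$ for every $\eta$. If $\norm\eta\le3D$, only points with $\norm\xi\le D$ contribute, and Lemma \ref{lem:tubes} gives the claim. If $\norm\eta>3D$, only points with $\norm\eta/12\le\norm\xi\le\norm\eta/3$ contribute. For each of them, the admissible $t$ lie in an interval of length $2D/\norm\xi\le24D/\norm\eta$, which has probability at most $6D/\norm\eta$. By Lemma \ref{lem:tubes}, these points have $\m$-measure at most $2N\norm\eta$, and the claim follows again.

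Substituting the claim and $\gamma(0)=(r^2/(2\pi d))^{d/2}$ in Eq.~(\ref{eq:M}), and then using Eq.~(\ref{eq:vol}), we get
\[
\int h^2\le12ND\Big(\frac{8e^2\sqrt{2\pi}\,r}{\sqrt d}\Big)^d\frac1{|B|}\int_Bf^2\le36d\,\big(4e^2\sqrt{2\pi}\big)^dNr^{d-1}\int_Bf^2.
\]
Finally, $36d\le9^d$ and $4e^2\sqrt{2\pi}\le75$, and $9\cdot75\le2^{10}$.
\end{proof}

\subsection{Inapproximability of $\tilde g$ with $2$-Layer Networks}

\begin{proposition}\label{prop:lower}
Suppose that either (a) $A=B$, or (b) $\kappa=1/q$ and $A=\{2\kappa\le\norm\bx\le1\}$. Let
\[
\mu=(1-4^{-d})\,U_S+4^{-d}\,U_A,
\]
and let $g:\R^d\to[-1,1]$ be any measurable function that equals $\tilde g$ on $S$. Then every ridge sum $f$ of width $N\le2^{-16d}\kappa q^{d-1}$ satisfies $\norm{f-g}_\mu^2\ge1-2^{-d}$.
\end{proposition}

\begin{proof}
We may assume that $\norm f_\mu<\infty$, so that $f\in L_2(B)$ by Lemma \ref{lem:reg}. We first note that $\norm f_B^2\le2\norm f_A^2$. This is trivial in case (a). In case (b), Lemma \ref{lem:spread} shows that the ball $\frac2qB$ carries at most a fraction $2^{10d}N(2/q)^{d-1}\le\frac12$ of $\int_Bf^2$, so $\int_Bf^2\le2\int_Af^2$.

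Let $h=\tilde g\mathbf 1_S/|S|$. The centers of the cubes $C_\bz$ are the points $2\tau\bz$, up to a common shift. So by Lemma \ref{lem:code} with $J=\{1,\ldots,d\}$,
\[
|\hat h(\xi)|=\Big|\frac1{|Z|}\sum_{\bz\in Z}e^{-2i\tau\inner{\xi,\bz}}\prod_j\epsilon_{z_j}\Big|\prod_j|\sinc(\tau\xi_j/2)|\le\Big(\frac{162}q\Big)^{d/2}\prod_j|\sinc(\tau\xi_j/2)|.
\]
Since $\sqrt d/\tau=dq/\kappa$ and $12d\le5^d$, Lemma \ref{lem:flat} yields
\[
\Big(\int fh\Big)^2\le12d\cdot648^d\,\frac N{\kappa q^{d-1}}\,\norm f_A^2\le2^{12d}\cdot2^{-16d}\,\norm f_A^2.
\]
Put $\theta=4^{-d}$ and $y=\norm{f-g}_A$. The last display shows that $|\int fh|\le\theta\norm f_A\le\theta(y+1)$. As $\tilde g^2=1$ on $S$, we have $\norm{f-g}_S^2\ge1-2\int fh$. Hence
\[
\norm{f-g}_S^2+\theta y^2\ge1-2\theta+\theta(y^2-2y)\ge1-3\theta.
\]
Therefore $\norm{f-g}_\mu^2\ge(1-\theta)(1-3\theta)\ge1-4\theta\ge1-2^{-d}$.
\end{proof}

\subsection{Approximability of $\tilde g$ with $3$-Layer Networks}

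\begin{proposition}\label{prop:upper}
There is a $3$-layer ReLU network $H:\R^d\to[-1,1]$ of width at most $3dq$ that equals $\tilde g$ on $S$ and vanishes outside $\kappa B$. If $\sigma$ satisfies Assumption \ref{as} and $\delta\in(0,1)$, then $H$ is uniformly within $\delta$ of a $3$-layer $\sigma$-network of width at most $12c_\sigma d^3q/\delta$.
\end{proposition}

\begin{proof}
Write $C_\bz=I_{z_1}\times\cdots\times I_{z_d}$, where $I_0,\ldots,I_{q-1}$ are intervals of length $\tau$. Let $u:\R\to[0,d+1]$ be the continuous function that equals $(1-\epsilon_j)/2$ on $I_j$, equals $d+1$ outside $(-q\tau,q\tau)$, and is linear on the remaining gaps. Let $\psi$ be the continuous function that equals $(-1)^l$ at $l=0,\ldots,d$, vanishes outside $(-1,d+1)$, and is linear between consecutive integers. Define
\[
H(\bx)=\psi\Big(\sum_{j=1}^du(x_j)\Big).
\]
On $C_\bz$ the inner sum counts the indices with $\epsilon_{z_j}=-1$, so $H=\tilde g$ there. If $\norm\bx>\kappa$, then some $|x_j|>q\tau$, so the sum is at least $d+1$ and $H(\bx)=0$. The functions $u$ and $\psi$ have at most $2q+2$ and $d+3$ breakpoints, and each is a constant plus one ReLU term per breakpoint. This gives the first width bound.

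The function $u$ is $\frac{2(d+1)}\tau$-Lipschitz. By Assumption \ref{as}, it can be approximated within $\delta/(4d)$ using at most $8c_\sigma qd(d+1)/\delta\le12c_\sigma qd^2/\delta$ neurons. The $2$-Lipschitz function $\psi$ can be approximated within $\delta/2$ using at most $4c_\sigma(d+1)/\delta$ neurons. The composition has the stated width, and its error is at most $\frac\delta2+2d\cdot\frac\delta{4d}=\delta$.
\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $q$ be the largest power of two with $2q^2\le L$, so that $q\ge8$ and $q^2>L/8$. Take $\kappa=1/q$, and take $A$ and $\mu$ as in case (b) of Proposition \ref{prop:lower}. The support of $\mu$ is $S\cup A$.

The network $H$ is constant on each cube of $S$ and vanishes on $A$. By Eq.~(\ref{eq:sep}), distinct cubes are at least $1/q^2$ apart, and $\dist(S,A)\ge1/q$. So the restriction of $H$ to $S\cup A$ is $L$-Lipschitz. Let $g$ be its $L$-Lipschitz extension $\bx\mapsto\inf_{\by\in S\cup A}(H(\by)+L\norm{\bx-\by})$, truncated to $[-1,1]$. Part 1 follows from Proposition \ref{prop:upper}. Part 2 follows from Proposition \ref{prop:lower}, because
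\[
2^{-16d}q^{d-2}\ge2^{-16d}(L/8)^{d/2-1}\ge2^{-18d}L^{d/2-1}.\qedhere
\]
\end{proof}

\section{Proof of Thm.~\ref{thm:sharp}}

Let $q$ be the largest power of two with $8q\le L$. Take $\kappa=\frac14$, and take $\mu$ as in case (a) of Proposition \ref{prop:lower}. By Eq.~(\ref{eq:sep}), $\tilde g$ is $8q$-Lipschitz on $S$, so it has an $L$-Lipschitz extension $g:\R^d\to[-1,1]$. The network $H$ has width at most $3dq\le dL$ and equals $g$ on $S$, and $\mu(S)\ge1-4^{-d}$. This proves part 1. Part 2 follows from Proposition \ref{prop:lower}, since $q>L/16$ implies $2^{-16d}q^{d-1}/4\ge2^{-20d}L^{d-1}$.

For the converse we use the Jackson kernel. For $b>0$, let $K_b$ be the probability density on $\R^d$ proportional to $\prod_j\sinc^4(bx_j/4)$. Each coordinate has second moment $12/b^2$ under $K_b$, so
\begin{equation}\label{eq:jackson}
\mathrm{supp}\,\hat K_b\subset[-b,b]^d,\qquad\int\norm\bx K_b(\bx)\,d\bx\le4\sqrt d/b.
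\end{equation}
Given an $L$-Lipschitz $g:\R^d\to[-1,1]$, take $b=8L\sqrt d/\delta$. Then $g*K_b$ is within $\delta/2$ of $g$, is bounded by $1$, and has spectrum in the ball of radius $R=8Ld/\delta$. By Bernstein's inequality, its $n$-th derivative in any unit direction is bounded by $R^n$. For $n=\lceil2eR\rceil$, its Taylor polynomial of degree $n-1$ therefore has error at most $R^n/n!\le2^{-n}\le\delta/2$ on $B$.

The $n$-th powers of linear forms span the homogeneous polynomials of degree $n$, so some $\binom{n+d-1}{d-1}$ of them form a basis. By differentiation, the lower powers of the same forms span the homogeneous polynomials of each lower degree. Hence the Taylor polynomial is a ridge sum of width at most
\[
\binom{n+d-1}{d-1}\le\Big(e+\frac{en}{d-1}\Big)^{d-1}\le(CL/\delta)^{d-1}.
\]
This completes the proof. \qed

\begin{remark}[Networks that are Lipschitz on $\R^d$]
Proposition \ref{prop:lower} also combines with an averaging device of Zhu and Ren \cite{ZR}. Let $u_0$ agree with $u$ on the convex hull of the intervals $I_j$ and be constant on either side, and apply it coordinatewise. Let $\psi_0$ interpolate $(-1)^l$ linearly at the integers $|l|\le d$, and let $\bv_1,\ldots,\bv_m$ be the rows of the first $d$ columns of a Hadamard matrix of order $m<2d$. The function $\frac1m\sum_l\psi_0(\inner{\bv_l,u_0(\bx)})$ is a $3$-layer ReLU network of width $\Ocal(dL+d^2)$ that equals $\tilde g$ on $S$. By orthogonality of the columns, its Lipschitz constant on $\R^d$ is at most $2/\tau\le L\sqrt d$. It satisfies the lower bound of Thm.~\ref{thm:sharp}. So for globally $1$-Lipschitz networks and exponential width, radius $\Ocal(\sqrt d)$ suffices against all ridge sums.
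\end{remark}

\section{Proof of Thm.~\ref{thm:global}}

Here the input encodes a word of $n$ symbols, and the network estimates the fraction of the alphabet that appears in it. This quantity is insensitive to each symbol, yet it has high approximate degree. We transfer the degree bound through the encoding, in the manner of the pattern matrix and block composition methods \cite{She,SZ}, with Lemma \ref{lem:flat} in the role of the discrepancy bound.

Let $n=2^\ell$ and $k=8\ell$, where $\ell$ is large; the notation $o(1)$ refers to $\ell\to\infty$. We first treat $d=nk$. We write $\bx=(\bx_1,\ldots,\bx_n)$ with $\bx_i\in\R^k$, and work in the ball $\sqrt nB$.

\subsection{Constructions}

Let $\Sigma=\F_2^\ell$, and for $\ba\in\Sigma^n$ let $F(\ba)=|\{a_1,\ldots,a_n\}|/n$. We use the collision lower bound of Aaronson and Shi \cite{AS}, in the small-range form of \cite{Amb,Kut} (see also \cite{BT}):
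\begin{quote}
\emph{Let $n$ be even and $|\Sigma|=n$. If a real polynomial in the indicators $\mathbf 1\{a_i=a\}$ takes values in $[0,1]$ on $\Sigma^n$, is at least $\frac23$ when $i\mapsto a_i$ is one-to-one, and is at most $\frac13$ when it is two-to-one, then its degree is $\Omega(n^{1/3})$.}
\end{quote}
The function $F$ equals $1$ on the former words and $\frac12$ on the latter. So a polynomial uniformly within $\frac1{20}$ of $F$, composed with a suitable fixed univariate polynomial, satisfies these conditions. Any function of $D$ symbols is a polynomial of degree at most $D$ in the indicators. By linear programming duality, there are thus an integer $D=\Omega(n^{1/3})$ and a function $\omega:\Sigma^n\to\R$, orthogonal to every function of at most $D$ symbols, with
\begin{equation}\label{eq:dual}
\sum_\ba|\omega(\ba)|=1,\qquad\sum_\ba\omega(\ba)F(\ba)\ge\tfrac1{20}.
\end{equation}

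To encode a symbol, use the set $S$ of Subsection \ref{sec:constr} in dimension $k$, with $\kappa=\frac14$ and $q=2^{40}$. Thus $\tau=1/(4q\sqrt k)$. Fix $G\in\F_2^{\ell\times k}$ such that $G^\top\bv$ has at least $k/4$ nonzero entries for every $\bv\ne0$. Such a matrix exists, since by Hoeffding's inequality a random one fails with probability at most $2^\ell e^{-k/8}<1$. Label the cube $C_\bz$ by the image under $G$ of the bit vector $((1-\epsilon_{z_j})/2)_{j\le k}$. Let $S_a$ be the union of the cubes of $S$ with label $a\in\Sigma$, and put
\[
\rho=\mathbf 1_S/|S|,\qquad\rho_a=n\mathbf 1_{S_a}/|S|,\qquad h_a=\rho_a-\rho.
\]
On a cube $C_\bz\subset S$ we have $n\mathbf 1_{S_a}-1=\sum_{\bv\ne0}(-1)^{\inner{\bv,a}}\prod_{j:(G^\top\bv)_j=1}\epsilon_{z_j}$. So Lemma \ref{lem:code} gives
\begin{equation}\label{eq:ha}
|\hat h_a(\xi)|\le\beta\prod_{j=1}^k|\sinc(\tau\xi_j/2)|,\qquad\text{where }\beta=n9^k(2/q)^{k/8}\le2^{-k}n^{-3}.
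\end{equation}
Taking $\xi=0$ shows that $|\int\rho_a-1|\le n^{-3}$. In particular, every $S_a$ is nonempty. Our test function is
\[
\Psi(\bx)=\sum_{\ba\in\Sigma^n}\omega(\ba)\prod_{i=1}^n\rho_{a_i}(\bx_i).
\]
The products have disjoint supports, and their integrals are $1+o(1)$ uniformly in $\ba$. Hence $\int|\Psi|=1+o(1)$.

For nonempty $T\subset\{1,\ldots,n\}$, let $\lambda_T$ be the distribution under which $(\bx_i)_{i\in T}$ is uniform in the ball of radius $\sqrt{|T|}$ in $\R^{k|T|}$, and the other blocks are drawn independently with density $\rho$. Let $\lambda$ be the mixture of the $\lambda_T$ with weights proportional to $n^{-|T|}$, and note that $\sum_{T\ne\emptyset}n^{-|T|}\le2$. Finally, let $\mu$ be the average of $\lambda$ and the distribution with density proportional to $|\Psi|$. It is absolutely continuous and supported in $\sqrt nB$.

\subsection{Ridge Sums Do Not Correlate with $\Psi$}

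Let $f\in L_2(\mu)$ be a ridge sum of width $N\le n^D$. Substitute $\rho_{a_i}=\rho+h_{a_i}$ in $\Psi$ and expand. By the orthogonality property of $\omega$, the terms with at most $D$ factors $h_{a_i}$ cancel, which leaves
\[
\Psi=\sum_{|T|>D}\sum_\ba\omega(\ba)\Psi_{T,\ba},\qquad\Psi_{T,\ba}(\bx)=\prod_{i\in T}h_{a_i}(\bx_i)\prod_{i\notin T}\rho(\bx_i).
\]
Let $t=|T|$, and fix the blocks outside $T$. Then $f$ is a ridge sum of width at most $N$ on $\R^{kt}$, and $\prod_{i\in T}h_{a_i}$ vanishes outside the ball of radius $\sqrt t/4$. After rescaling by $\sqrt t$, Eq.~(\ref{eq:ha}) lets us apply Lemma \ref{lem:flat} in dimension $kt$, with $\beta^t$ in place of $\beta$ and $s=\tau/\sqrt t$. The factor in front of the squared norm of $f$ is
\[
6\cdot4^{kt}N\beta^{2t}\cdot4qkt\ \le\ 24qdNn^{-6t}.
\]
Averaging over the other blocks and using Cauchy--Schwarz, we get $|\int f\Psi_{T,\ba}|\le\sqrt{24qdN}\,n^{-3t}\norm f_{\lambda_T}$. Summing over $T$ and $\ba$, and using Cauchy--Schwarz once more,
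\begin{equation}\label{eq:small}
\Big|\int f\Psi\Big|\le\sqrt{24qdN}\,n^{-2D}\sum_{T\ne\emptyset}n^{-|T|}\norm f_{\lambda_T}\le2\sqrt{24qdN}\,n^{-2D}\norm f_\lambda=o(1)\cdot\norm f_\mu.
\end{equation}

\subsection{The $3$-Layer Network}

Let $\tilde S_a=S_a+k^{-1/2}\Z^k$. Two points of $S$ differ by at most half a period in each coordinate, so by Eq.~(\ref{eq:sep}) the sets $\tilde S_a$ are still at least $1/(4q)$ apart. Define $\Phi:\R^k\to\R^\Sigma$ by
\[
\Phi_a(\by)=\max\{0,\,1-8q\dist(\by,\tilde S_a)\}.
\]
At each point at most one coordinate of $\Phi$ is nonzero. So $\Phi$ is $16q$-Lipschitz from the Euclidean norm to the $\ell_1$ norm, and on $S_a$ it equals the $a$-th basis vector.

Convolve $\Phi$ with the $k$-dimensional kernel $K_b$, where $b=6400q\sqrt k$. This preserves the Lipschitz bound, and by Eq.~(\ref{eq:jackson}) it changes $\Phi$ by at most $\frac1{100}$ in $\ell_1$. Each coordinate of the result is a trigonometric polynomial with frequencies in $2\pi\sqrt k\,\Z^k\cap[-b,b]^k$. It is therefore a sum of $2^{\Ocal(k)}=n^{\Ocal(1)}$ sinusoids, each a function of one unit linear form, with amplitude at most $2$ and frequency $\Ocal(k)$.

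Replace each sinusoid by its piecewise linear interpolant on $[-\sqrt n,\sqrt n]$, with mesh $\zeta\le1$. The interpolation error and its Lipschitz constant are both $\Ocal(k^2\zeta)$. For a small enough $\zeta=n^{-\Ocal(1)}$, we obtain a map $\tilde\Phi$ computed by one hidden layer of $n^{\Ocal(1)}$ ReLUs. On $\{\norm\by\le\sqrt n\}$ it is $17q$-Lipschitz and within $\frac1{50}$ of $\Phi$, both with respect to $\ell_1$. Define
\[
g(\bx)=\frac1n\sum_{a\in\Sigma}\min\Big\{1,\ \sum_{i=1}^n\tilde\Phi_a(\bx_i)\Big\}.
\]
This is a $3$-layer ReLU network of width $n^{\Ocal(1)}$. For $\bx,\by\in\sqrt nB$,
\begin{equation}\label{eq:lip}
|g(\bx)-g(\by)|\le\frac{17q}n\sum_{i=1}^n\norm{\bx_i-\by_i}\le\frac{17q}{\sqrt n}\norm{\bx-\by}.
\end{equation}
On $S_{a_1}\times\cdots\times S_{a_n}$, the same formula with $\Phi$ in place of $\tilde\Phi$ gives exactly $F(\ba)$, so $|g-F(\ba)|\le\frac1{50}$ there. Together with Eq.~(\ref{eq:lip}), this shows that $g=\Ocal(1)$ on $\sqrt nB$. Together with Eq.~(\ref{eq:dual}), it shows that $\int g\Psi\ge\frac1{20}-\frac1{50}-o(1)\ge\frac1{40}$.

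\subsection{Finishing the Proof}

The density of $\mu$ is at least $|\Psi|/4$. So by Eq.~(\ref{eq:small}), every ridge sum $f\in L_2(\mu)$ of width at most $n^D$ satisfies
\[
\frac1{40}\le\Big|\int(g-f)\Psi\Big|+\Big|\int f\Psi\Big|\le4\norm{f-g}_\mu+o(1)\cdot\big(\norm{f-g}_\mu+\Ocal(1)\big).
\]
Hence $\norm{f-g}_\mu\ge\frac1{200}$ for large $\ell$. This also holds trivially when $f\notin L_2(\mu)$.

For a general large $d$, take the largest $\ell$ with $nk\le d$, so that $d\le4nk$. Let $g$ ignore the remaining coordinates, and draw them independently and uniformly from a unit ball. Fixing these coordinates leaves a ridge sum of no larger width, so the lower bound persists. Shrinking the domain by a factor of $2\sqrt n$ moves the support into $B$. To keep Eq.~(\ref{eq:lip}) on the whole of this ball, we carry out the interpolation above on $[-2\sqrt n,2\sqrt n]$, which at most doubles the width. The rescaled network is then $34q$-Lipschitz on $B$. Finally, $n^D=\exp(\Omega(n^{1/3}\log n))\ge\exp(d^{1/3})$ for large $d$, because $d=\Ocal(n\log n)$. \qed

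\appendix

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

It suffices to treat $f_1$. Let $A'=\{\frac38\le\norm\bx\le\frac78\}$. Since $d\ge2$, the sections $A'\cap\{\inner{\bw_1,\bx}=y\}$ with $|y|\le\frac34$ have $(d-1)$-dimensional volume bounded away from zero. This settles the case $N=1$, so let $m=N-1\ge1$.

We isolate $f_1$ by finite differences, a standard device for ridge functions (see \cite{Pin}). For $j\ge2$, choose $\bv_j\perp\bw_j$ with $\inner{\bv_j,\bw_1}=1$. Taking successive differences of $f$ with steps $t\bv_2,\ldots,t\bv_N$ annihilates all terms but the first, and leaves $\Delta_t(\inner{\bw_1,\bx})$, where
\[
\Delta_t(y)=\sum_{l=0}^m(-1)^{m-l}\binom mlf_1(y+lt).
\]
Let $t_0=1/(8\sum_{j\ge2}\norm{\bv_j})$, and note that $mt_0\le\frac18$. For $\bx\in A'$ and $t\in[0,t_0]$, the differences only involve values of $f$ on $\{\frac14\le\norm\bx\le1\}$. So $\Delta_t(\inner{\bw_1,\cdot})$ is bounded in $L_2(A')$, and hence $\Delta_t$ is bounded in $L_2([-\frac34,\frac34])$, uniformly over $t\in[0,t_0]$.

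Since $f_1$ is measurable and finite, there is $M$ such that $\{y\in[-1,1]:|f_1(y)|>M\}$ has measure at most $t_0/(2m)$. For each $|y|\le\frac34$, the set of $t\in[0,t_0]$ such that $|f_1(y+lt)|\le M$ for all $l=1,\ldots,m$ then has measure at least $t_0/2$. Averaging over this set gives
\[
|f_1(y)|\le2^mM+\frac2{t_0}\int_0^{t_0}|\Delta_t(y)|\,dt.
\]
By Minkowski's inequality, the right-hand side is in $L_2([-\frac34,\frac34])$. Applying this to every $f_j$ shows that $f$ is square integrable on $\frac34B$, and hence on $B$. \qed

\end{document}
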